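# Protecting Only Some Properties in Randomized Response Surveys: A Sharp Factor of Four for Minimax Estimation of Linear Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chai and Nayak showed that strict privacy in a randomized response (RR) survey amounts to bounding the Bayes factor of every property of a respondent, under every prior. They proposed relaxing this demand to a subset of the properties. We determine how much that can help when the Bayes factors of the protected properties must lie in $[1/\gamma,\gamma]$. For any linear vector parameter of the population distribution, the asymptotic minimax mean squared error falls by a factor of at most four, even if only one property is protected and the survey is sequential. This holds for every $\gamma>1$ and every finite number of categories, and for each $\gamma$ the constant four is best possible. The proof converts any procedure that protects one property into a procedure that protects all properties at the same level. For estimating the whole distribution, when the protected properties define $r$ equal groups whose size tends to infinity, we find the exact limiting gain. There is no limiting gain if and only if $r\ge 2+\sqrt\gamma+1/\sqrt\gamma$.

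**Key words and Phrases:** Admissibility; Bayes factor; local differential privacy; minimax risk; sensitive property; transition probability matrix.

## 1. Introduction

A questionnaire often has a few sensitive items and many harmless ones. It seems wasteful to protect them all equally, and one may hope that a design protecting only the sensitive items would need far fewer respondents. We give a sharp bound on this saving when protection must hold against intruders with arbitrary prior beliefs.

Let $X$ take values in $\{1,\dots,k\}$, with unknown distribution $\pi$. In an RR survey (Warner, 1965), a respondent with $X=j$ reports $Z=z$ with probability $p_j(z)$. The set of responses is finite. We identify the procedure with the matrix $P$ whose rows are $p(z)=(p_1(z),\dots,p_k(z))$, zero rows being omitted. Its *parity* is
$$\eta(P)=\max_{z,j,l}\,p_j(z)/p_l(z).$$
A *property* is a nonempty proper subset $Q$ of the categories. Its Bayes factor, for a given prior and response, is the ratio of its posterior odds to its prior odds. Throughout, $\gamma>1$ and $\delta=1/\gamma$. The following result extends work of Evfimievski et al. (2003).

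**Theorem 1.1.** *(Chai and Nayak, 2017) The Bayes factors of all properties lie in $[\delta,\gamma]$, for all priors and responses, if and only if $\eta(P)\le\gamma$.*

We call such a procedure *fully private*. The condition is local differential privacy with $\epsilon=\log\gamma$. Chai and Nayak regard it as too demanding. In their closing section, they ask how their results change if all priors are retained but only a family $\mathcal Q$ of properties is protected.

That criterion belongs to the Pufferfish framework of Kifer and Machanavajjhala (2014). The closest earlier work is by Lopuhaä-Zwakenberg and Goseling (2021), who protect one attribute of a record under all priors. They characterize the permitted matrices, observe that their parity is at most $\gamma^2$, and give a three-valued procedure that maximizes mutual information when $\gamma$ is large. The bound $\gamma^2$ leaves much room. For estimating a distribution on many categories, it allows a gain by the factor $(\gamma+1)^2/\gamma$. This is unbounded in $\gamma$, and is about 22 at the value $\gamma=20$ suggested by Chai and Nayak.

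When the protected property is a single category, the criterion is the deletion version of local privacy (Erlingsson et al., 2020). A factor of four is known there for frequency estimation: it separates the leading variances of the deletion and replacement versions of RAPPOR (Feldman and Talwar, 2021). We prove that no family $\mathcal Q$ and no linear parameter gives a larger ratio of asymptotic minimax mean squared errors. The difficulty lies in properties for which both $Q$ and $Q^c$ contain several categories, because no single column of $P$ then serves as a reference for all the others.

Section 2 states the restricted criterion. Section 3 describes its admissible procedures and its minimax risk. Section 4 gives the factor of four, shows that it is sharp, and finds the exact gain for equal groups. Section 5 discusses the scope of the results. The longer proofs are in the Appendix.

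## 2. A Restricted Criterion

**Definition 2.1.** *Let $\mathcal Q$ be a nonempty family of properties. A procedure is $(\mathcal Q,\gamma)$-private if the Bayes factor of each $Q\in\mathcal Q$ lies in $[\delta,\gamma]$, for every prior giving $Q$ a probability in $(0,1)$ and every response of positive probability.*

The definition excludes both upward and downward breaches, as do the $\rho_1$-to-$\rho_2$ and $\beta$-factor criteria studied by Chai and Nayak. Say that two categories are in the same *atom* if no member of $\mathcal Q$ contains exactly one of them. There are always at least two atoms. The next lemma is essentially Proposition 4 of Lopuhaä-Zwakenberg and Goseling (2021).

**Lemma 2.1.** *A procedure is $(\mathcal Q,\gamma)$-private if and only if all its rows belong to the cone*
$$\mathcal K=\{p\ge0:\ p_j\le\gamma p_l\text{ whenever }j,l\text{ are in different atoms}\}.$$

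*Proof.* The Bayes factor of $Q$ is a weighted average of $p_j(z)$ over $j\in Q$, divided by a weighted average of $p_l(z)$ over $l\notin Q$. This gives sufficiency. Priors supported on two categories give necessity. □

Every nonzero vector in $\mathcal K$ has positive entries, whose ratios are at most $\gamma^2$. Full privacy is the case in which all atoms are single categories.

## 3. Characterization of Admissible Procedures and Minimax Risk

Call a nonzero $p\in\mathcal K$ *extreme* if it is not a sum of two nonproportional members of $\mathcal K$. As $\mathcal K$ is a pointed polyhedral cone, it has finitely many extreme vectors up to scaling, and they generate it. The *graph* of $p$ has the categories as vertices. It joins $j$ and $l$ when they lie in different atoms and $p_j/p_l\in\{\delta,\gamma\}$.

**Lemma 3.1.** *A nonzero $p\in\mathcal K$ is extreme if and only if its graph is connected. An extreme vector either has two values, in ratio $\gamma$, or is constant outside one atom. If there are two atoms, a two-valued extreme vector is constant on each of them.*

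*Proof.* If the graph is disconnected, multiply the entries of one component by $1+t$ or by $1-t$. For small $t>0$, this gives two nonproportional vectors in $\mathcal K$ with average $p$. If the graph is connected and $p=p'+p''$ in $\mathcal K$, each constraint that is tight for $p$ is tight for both summands. Hence both are multiples of $p$.

Scale an extreme vector to have minimum 1. By connectedness, its entries lie in $\{1,\gamma,\gamma^2\}$. If $\gamma^2$ occurs, it shares an atom with the value 1, and all entries outside that atom must equal $\gamma$.

Finally, let $p$ be two-valued, with atoms $Q$ and $Q^c$. No edge leaves the set formed by the high entries in $Q$ and the low entries in $Q^c$. This set is therefore empty or contains every category. □

A procedure $A$ is *sufficient* for $P$ if $P=CA$ for a transition probability matrix $C$ (Blackwell, 1953). A private procedure is *admissible* if it is in turn sufficient for every private procedure that is sufficient for it. The link with extreme rows is familiar for full privacy; see Kairouz et al. (2016), Chai and Nayak (2017) and, for the cone argument, Nam et al. (2026).

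**Proposition 3.1.** *A $(\mathcal Q,\gamma)$-private procedure without proportional rows is admissible if and only if each row has a connected graph.*

*Proof.* Splitting a nonextreme row into nonproportional parts gives a sufficient procedure with a larger sum of Euclidean row norms. Further randomization cannot increase this sum, so the improvement is strict.

Conversely, suppose that all rows of $P$ are extreme and $P=CA$, with $A$ private. Whenever $C_{zu}>0$, row $u$ of $A$ is proportional to row $z$ of $P$. Each $u$ therefore corresponds to just one $z$, and $A$ can be recovered by randomly splitting the responses of $P$. □

Thus, if $\mathcal Q=\{Q\}$, the only fully private procedure that remains admissible, up to equivalence, is Warner's procedure applied to the indicator of $Q$. Every other one can be strictly improved. To measure the improvement, we turn to estimation.

Let $W$ be a real matrix with $k$ columns, and consider the parameter $W\pi$. Examples are $\pi$ itself, marginal tables, distribution functions and vectors of means. Weighted squared errors are covered by changing $W$.

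We sample $n$ respondents independently from $\pi$, and each answers once. The $(\mathcal Q,\gamma)$-private procedure given to a respondent may depend on earlier answers and on external randomization. Define
$$R_n=\inf\ \sup_\pi E_\pi\|T_n-W\pi\|^2,$$
where the infimum covers all such designs and all estimators $T_n$.

For a random vector, $\operatorname{Var}$ will mean the trace of its covariance matrix. A statistic $g(Z)$ is *unbiased* if $E_{P,\pi}\,g=W\pi$ for all $\pi$. Put
$$V_{\mathcal Q}(W)=\inf_{P,g}\ \max_\pi\operatorname{Var}_{P,\pi}g,\tag{3.1}$$
with $P$ ranging over $(\mathcal Q,\gamma)$-private procedures and $g$ over unbiased statistics. Write $V_{\rm all}(W)$ for its value under full privacy. Both are finite, since there are nonsingular matrices of parity $\gamma$.

**Proposition 3.2.** *For fixed $k,\gamma,\mathcal Q$ and $W$, we have $nR_n\to V_{\mathcal Q}(W)$ as $n\to\infty$.*

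The proof, given in the Appendix, uses standard information bounds. See Steinberger (2024) for related efficiency theory under full privacy.

## 4. Comparison of Data Utility

### 4.1. A General Lower Bound

Our main construction replaces a procedure protecting one property by a fully private one. The replacement does not depend on the parameter to be estimated.

**Theorem 4.1.** *Let $P$ be $(\{Q\},\gamma)$-private. There are a procedure $A$ with $\eta(A)\le\gamma$ and a map $\pi\mapsto\pi^*$ with the following property. For every vector statistic $g$ of the response of $P$, there is a statistic $G$ of the response of $A$ such that, for all $\pi$,*
$$E_{A,\pi}\,G=E_{P,\pi}\,g\qquad\text{and}\qquad \operatorname{Var}_{A,\pi}G\le4\,E_{P,\pi^*}\|g\|^2.\tag{4.1}$$

The distribution $\pi^*$ is obtained from $\pi$ by changing only the weights of $Q$ and $Q^c$.

The idea of the proof is as follows. By Lemma 3.1, we may assume that each response distinguishes among the categories of $Q$ or among those of $Q^c$, but not both. Parity can be lowered to $\gamma$ by adding noise to each kind of response, but doing so separately pays for the noise twice. We instead ask for a pair of responses, one of each kind. A respondent alters the distribution of one coordinate and draws the other from a fixed law, so the two groups share the added noise. The details are in the Appendix.

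**Theorem 4.2.** *For every $k\ge2$, $\gamma>1$, nonempty family $\mathcal Q$ and matrix $W$,*
$$\tfrac14V_{\rm all}(W)\le V_{\mathcal Q}(W)\le V_{\rm all}(W).$$

*Proof.* The second inequality is immediate. For the first, take $(P,g)$ as in (3.1) and any $Q\in\mathcal Q$. The function $E_{P,\pi}\|g-c\|^2$ is linear in $\pi$ and convex in $c$. By the minimax theorem, some $c$ satisfies
$$\max_\pi E_{P,\pi}\|g-c\|^2=\max_\pi\operatorname{Var}_{P,\pi}g.$$
Apply Theorem 4.1 to $g-c$ and add $c$ to the resulting statistic. □

By Proposition 3.2, neither biased estimators nor sequential designs can overcome this bound in large samples.

### 4.2. Sharpness and Exact Gains

We now take $W=I$, so that the parameter is $\pi$. Let $K=(\gamma-1)^2/\gamma$. Part (a) below is known (Ye and Barg, 2019), and is included because the same calculation gives it. The designs in the proof adapt the RAPPOR designs discussed by Feldman and Talwar (2021).

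**Theorem 4.3.** *Fix $\gamma>1$ and let $k\to\infty$.*

*(a) $V_{\rm all}(I)/k\to4/K$.*

*(b) If $\mathcal Q=\{\{k\}\}$, then $V_{\rm all}(I)/V_{\mathcal Q}(I)\to4$.*

*(c) If $\mathcal Q$ has $r$ atoms of size $k/r$, with $r\ge2$ fixed, then*
$$\frac{V_{\rm all}(I)}{V_{\mathcal Q}(I)}\longrightarrow\max\Big\{1,\ \frac{r(K+4)}{r^2+(r-1)K}\Big\}.\tag{4.2}$$
*This limit equals 1 if and only if $r\ge2+\sqrt\gamma+1/\sqrt\gamma$.*

*Proof.* Numbers in $[L,U]$ with mean $m$ have variance at most $(U-m)(m-L)$. For $L>0$,
$$\max_{L\le m\le U}\frac{(U-m)(m-L)}{m^2}=\frac{(U-L)^2}{4UL}.\tag{4.3}$$

We begin with lower bounds. Let $\Pi$ be an orthogonal projection that annihilates constant vectors, and let $\bar p$ denote the average entry of $p$. Suppose that
$$\|\Pi p\|\le\sqrt{k\chi}\,\bar p\quad\text{for all }p\in\mathcal K.\tag{4.4}$$
Let $\pi_0$ be uniform. Unbiasedness of $g$ gives $\operatorname{tr}\Pi=\sum_z\langle g(z)-\pi_0,\Pi p(z)\rangle$. Response $z$ has probability $\bar p(z)$ under $\pi_0$, so the Cauchy–Schwarz inequality yields
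$$\operatorname{Var}_{P,\pi_0}g\ge(\operatorname{tr}\Pi)^2/(k\chi).\tag{4.5}$$

For full privacy, let $\Pi$ subtract the overall mean. Then $\operatorname{tr}\Pi=k-1$, and (4.3) gives $\chi=K/4$.

For (c), let $\Pi$ subtract the atom means, so that $\operatorname{tr}\Pi=k-r$. It suffices to check (4.4) on extreme vectors. Two-valued ones again satisfy it with $\chi=K/4$. Any other can be scaled to equal 1 outside one atom. On that atom, its entries lie in $[\delta,\gamma]$ and have some mean $m$. By (4.3),
$$\frac{\|\Pi p\|^2}{k\bar p^2}\le\frac{r(\gamma-m)(m-\delta)}{(r-1+m)^2}\le\chi_r,\qquad \chi_r=\frac K4\cdot\frac{r(K+4)}{r^2+(r-1)K}.\tag{4.6}$$
So (4.5) holds with $\chi=\max\{K/4,\chi_r\}$.

For upper bounds, divide the categories into blocks of sizes $k_i$ and choose block $i$ with probability $b_i$. In that block, draw independent $s_l\in\{L,\gamma\}$ with mean $m$ and variance $\sigma^2=(\gamma-m)(m-L)$. Set $s_l=1$ elsewhere. Suppose that $M=Es_j$ does not depend on $j$. Multiplying the probability of $(i,s)$ by $s_j/M$ then defines column $j$ of an RR procedure.

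Set $g_l=M(s_l-m)/(b_i\sigma^2)$ in the chosen block, and $g_l=0$ elsewhere. By independence, $g$ is unbiased for $\pi$, and
$$E(\|g\|^2\mid X=j)\le\sum_i\frac{M\{k_iE(s_j\mid i)+\gamma\}}{b_i\sigma^2}.\tag{4.7}$$
We use three versions of this design.

1. With one block and $L=1$, it is fully private. For the best $m$ in (4.3), the bound (4.7) is $4k/K+O(1)$.
2. With the $r$ equal atoms as blocks, $b_i=1/r$ and $L=\delta$, it is $(\mathcal Q,\gamma)$-private. For the best $m$ in (4.6), the bound is $k/\chi_r+O(1)$.
3. With blocks $\{1,\dots,k-1\}$ and $\{k\}$, $b_2=k^{-1/2}$, $L=\delta$ and $m=1$, it protects $\{k\}$. The bound is $k/K+O(\sqrt k)$.

The first two versions match (4.5), proving (a) and (4.2). The third, together with (a) and Theorem 4.2, proves (b). Finally, the limit in (4.2) is 1 exactly when $(r-2)^2\ge K+4=(\sqrt\gamma+1/\sqrt\gamma)^2$. □

For $r=2$ the limiting gain is 2, whatever the value of $\gamma$. For $\gamma=20$, the values are as follows.

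| $r$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| Limiting gain | 2 | 1.47 | 1.26 | 1.13 | 1.05 | 1 |

For example, three items of a long yes/no questionnaire define eight equal atoms. At $\gamma=20$, protecting just these items costs asymptotically as much, for estimating the joint distribution, as protecting every property.

**Remark 4.1.** One cannot always take $\pi^*=\pi$ in Theorem 4.1. Let $k=3$, $Q=\{3\}$ and
$$P=\frac1{\gamma+1}\begin{pmatrix}\gamma&\delta&1\\ \delta&\gamma&1\\ 1-\delta&1-\delta&\gamma-1\end{pmatrix}.$$
In the model $\pi=(t,1-t,0)$, its Fisher information at $t=0$ is $(\gamma+1)(1+\delta^2)K$. Under full privacy the information is at most $K$, since on two categories Warner's procedure is sufficient for every other (Chai and Nayak, 2017, Proposition 4.1). The ratio exceeds four for $\gamma\ge3$. Applying (4.1) with $\pi^*=\pi$ to the score of $P$ would then contradict the Cramér–Rao inequality.

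## 5. Discussion

Restricting the protected properties changes the admissible class almost completely, but its effect on minimax accuracy is limited. For linear parameters and squared error, four times as many respondents asymptotically suffice to protect every property at the original level. Cell collapsing, which motivated the proposal of Chai and Nayak, also remains unavailable. By Lemma 2.1, protecting even one property forces every entry of $P$ to be positive.

The bound concerns the worst population. Remark 4.1 shows that the local gain near a population with a rare category can be of order $\gamma$. We also use protection in both directions and against all priors. The relaxations of Murakami and Kawamoto (2019) and Acharya et al. (2020) obtain larger savings, but allow some responses to rule out categories altogether. We have not determined the exact finite-sample ratio, or the exact gain for general unequal atoms.

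## 6. Appendix: Proofs

**Proof of Proposition 3.2.** Averaging an unbiased statistic gives $nR_n\le V_{\mathcal Q}(W)$.

For the converse, let $v(\pi)=\inf_{P,g}\operatorname{Var}_{P,\pi}g$, over the pairs in (3.1). Each variance is continuous and concave on the compact simplex. Choosing between two pairs at random, and recording the choice, averages their variances. These are sufficient conditions for the minimax theorem of Fan (1953), which gives $V_{\mathcal Q}(W)=\max_\pi v(\pi)$. Since $v$ is finite and concave, its supremum over the interior is the same. It remains to show that $\liminf nR_n\ge v(\pi)$ for each interior $\pi$.

Let $r_1,\dots,r_N$ represent the extreme vectors of $\mathcal K$, written as columns. By splitting rows, we may assume that each procedure used has rows $w_ir_i'$, with $w$ in the compact convex set
$$\Omega=\Big\{w\ge0:\sum_iw_ir_i=\mathbf 1\Big\}.$$
Let the columns of $H$ be an orthonormal basis of the vectors with sum zero. In these coordinates, one response has information
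$$\mathcal I(w,\pi)=\sum_iw_i\frac{H'r_ir_i'H}{r_i'\pi}.$$
By the chain rule, a sequential design has information $n\mathcal I(\bar w,\pi)$, where $\bar w\in\Omega$ is its expected average weight under $\pi$.

Fix $c>1$. Take a smooth, compactly supported prior with finite information matrix $J$, concentrated on interior points $\tilde\pi$ satisfying $r_i'\tilde\pi\ge r_i'\pi/c$ for all $i$. The prior mean $\bar{\mathcal I}$ of the sample information is at most $cn\mathcal I(w,\pi)$ for some $w\in\Omega$.

The van Trees inequality (see Gill and Levit, 1995) bounds the Bayes risk below by $\operatorname{tr}\{WH(\bar{\mathcal I}+J)^{-1}H'W'\}$. Hence, for some $w_n\in\Omega$,
$$nR_n\ge\operatorname{tr}\{WH(c\,\mathcal I(w_n,\pi)+J/n)^{-1}H'W'\}.$$
Pass to a subsequence that attains the lower limit and on which $w_n\to w$. For every $t>0$, we obtain
$$c\liminf nR_n\ge\operatorname{tr}\{WH(\mathcal I(w,\pi)+tI)^{-1}H'W'\}.$$

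The left side is finite. Letting $t\downarrow0$ shows that the rows of $WH$ lie in the range of $\mathcal I(w,\pi)$. Let $S$ be the score at $\pi$ of the procedure with weights $w$. Then $g=W\pi+WH\,\mathcal I(w,\pi)^+S$ is unbiased, where $+$ denotes the Moore–Penrose inverse. Its variance at $\pi$ is the limit of the right side, which is therefore at least $v(\pi)$. Now let $c\downarrow1$. □

We shall repeatedly use the following analysis of variance identity. Suppose that a measure of mass $M$ is a sum of pieces of masses $M_r$. Let a statistic have mean $y_r$ on piece $r$, and let $s_r$ be the integral over that piece of its squared deviation from $y_r$. Its variance under the normalized measure satisfies
$$M^2\operatorname{Var}=M\sum_rs_r+\sum_{r<r'}M_rM_{r'}\|y_r-y_{r'}\|^2.\tag{6.1}$$
The mean of a piece of mass zero may be chosen arbitrarily.

**Proof of Theorem 4.1.** Put $Q_1=Q$, $Q_2=Q^c$ and $\kappa=1-\delta$.

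*Step 1: a normal form.* Split each row of $P$ into extreme rows, giving $g$ its old value on every part. This does not change the law of $g$ under any category. By Lemma 3.1, the responses can now be partitioned into $\mathcal Z_1$ and $\mathcal Z_2$, with rows in $\mathcal Z_1$ constant on $Q_2$ and rows in $\mathcal Z_2$ constant on $Q_1$.

These constants define a measure $\mu_i$ on $\mathcal Z_i$, of mass $a_i\le1$. Column $j$ of $P$ is
$$(\delta+h_j)\mu_1+\mu_2\quad(j\in Q_1),\qquad \mu_1+(\delta+h_j)\mu_2\quad(j\in Q_2),$$
for functions $0\le h_j\le\gamma-\delta$. Let $D=a_1+a_2-1$. As each column has mass 1,
$$\int h_j\,d\mu_i=e_i:=\kappa a_i-D\qquad\text{for all }j\in Q_i.\tag{6.2}$$

Write $\pi=q_1\pi^{(1)}+q_2\pi^{(2)}$, where $\pi^{(i)}$ is a distribution on $Q_i$, chosen arbitrarily if $q_i=0$. Let $\nu_i$ be the $\pi^{(i)}$-average of the measures $h_j\mu_i$. It has mass $e_i$. We shall take $\pi^*=(t_1\pi^{(1)}+t_2\pi^{(2)})/2$, with $t_i\ge0$ and $t_1+t_2=2$. Twice the law of $Z$ under $\pi^*$ is then
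$$\sum_{i=1}^2\{(2-\kappa t_i)\mu_i+t_i\nu_i\}.\tag{6.3}$$

Suppose first that $a_2=0$. Let $A$ have columns $(p_j+\mu_1)/2$. Its parity is at most $(1+\gamma)/(1+\delta)=\gamma$, and (4.1) holds with $G=2g-\int g\,d\mu_1$ and $\pi^*=(\pi+\pi^{(2)})/2$. The case $a_1=0$ is symmetric. From now on, $a_1,a_2>0$.

*Step 2: paired responses.* Add a symbol $*_i$ to $\mathcal Z_i$. Extend $\mu_i$ to a measure $\tilde\mu_i$ by giving this symbol mass $b_i$, and put $\tilde a_i=a_i+b_i$. Set $h_j(*_i)=h_*$ for $j\in Q_i$. We choose these quantities, the values $g(*_i)$ and a number $m$ as follows.

- If $D\le0$, take $m=1$, $h_*=0$, $b_1=b_2=-D/\kappa$ and $g(*_1)=g(*_2)=0$.
- If $D>0$, take $m=1/(1+D)$, $h_*=\gamma-\delta$, $b_1=\varepsilon a_2$ and $b_2=\varepsilon a_1$, where $\varepsilon=(1-m)/(\gamma-m)$. Let $g(*_1)=a_2^{-1}\int g\,d\mu_2$ and $g(*_2)=a_1^{-1}\int g\,d\mu_1$.

In both cases, substitution and (6.2) give, for $j\in Q_i$,
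$$\int(h_j+\delta-m)\,d\tilde\mu_i=0,\tag{6.4}$$
$$\int(h_j+\delta-m)g\,d\tilde\mu_i=\int(h_j-\kappa)g\,d\mu_i+(1-m)\int g\,d(\mu_1+\mu_2).\tag{6.5}$$

Let $A_0$ be the procedure in which a respondent with $X=j\in Q_i$ reports $(z_1,z_2)$ with probability
$$\frac{1+\delta+h_j(z_i)}{1+m}\cdot\frac{\tilde\mu_1(z_1)\tilde\mu_2(z_2)}{\tilde a_1\tilde a_2}.$$
These probabilities sum to 1 by (6.4), and $\eta(A_0)\le(1+\gamma)/(1+\delta)=\gamma$.

Define $Y=\tilde a_1g(z_1)+\tilde a_2g(z_2)$. For $j\in Q_i$,
$$(1+m)E_{A_0}(Y\mid j)=(1+m)\int g\,d(\tilde\mu_1+\tilde\mu_2)+\int(h_j+\delta-m)g\,d\tilde\mu_i,$$
$$E_P(g\mid j)=\int g\,d(\mu_1+\mu_2)+\int(h_j-\kappa)g\,d\mu_i.$$
By (6.5), their difference is a vector $c_0$ that does not depend on $j$ or $i$. Thus $(1+m)Y-c_0$ has the required mean. We bound the variance separately for the two signs of $D$.

*Step 3: the case $D\le0$.* Here $e_i=\kappa\tilde a_i$. Columns in $Q_2$ give $1-a_1\le\gamma a_2$, so $e_1=1-\delta a_1-a_2\le\kappa$. Hence $\tilde a_1\le1$, and similarly $\tilde a_2\le1$.

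The response $(*_1,*_2)$ has the same probability under every category, and $Y$ vanishes there. Since $\tilde a_1+\tilde a_2-1=(1+\delta)b_1$, this probability is
$$\zeta=\frac{(\tilde a_1+\tilde a_2-1)^2}{2(1+\delta)\tilde a_1\tilde a_2}.$$
Delete this response and renormalize to obtain $A$, which still has parity at most $\gamma$. The statistic $G=2(1-\zeta)Y-c_0$ has the required mean, and
$$\operatorname{Var}_{A,\pi}G=4(1-\zeta)E_{A_0,\pi}\|Y\|^2-4\|E_{A_0,\pi}Y\|^2\le4(1-\zeta)\operatorname{Var}_{A_0,\pi}Y.$$

Put $\beta_i=(1-\zeta)\tilde a_i\le1$. With $x=1-\tilde a_1\ge0$, we have
$$2(1-\beta_1)=2x+\frac{(\tilde a_2-x)^2}{(1+\delta)\tilde a_2}\ge\frac{\tilde a_2}{1+\delta}\ge\kappa\beta_2.\tag{6.6}$$
The same holds with the indices exchanged.

Let $u_i$ and $v_i$ be the means of $g$ under the normalized versions of $\tilde\mu_i$ and $\nu_i$. Set
$$\sigma_i=\int\|g-u_i\|^2d\tilde\mu_i,\qquad\tau_i=\int\|g-v_i\|^2d\nu_i,\qquad x_i=\sqrt{\kappa\tilde a_i}\,(v_i-u_i).$$
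Twice the law of the response of $A_0$ is
$$\frac{(1+\delta)\,\tilde\mu_1\otimes\tilde\mu_2+q_1\,\nu_1\otimes\tilde\mu_2+q_2\,\tilde\mu_1\otimes\nu_2}{\tilde a_1\tilde a_2}.$$
Its three pieces have masses $1+\delta$, $\kappa q_1$ and $\kappa q_2$. Applying (6.1) gives
$$\begin{aligned}\operatorname{Var}_{A,\pi}G\le{}&\sum_i\beta_i\big\{2(2-\kappa q_i)\sigma_i+2q_i\tau_i+q_i(2-\kappa q_i)\|x_i\|^2\big\}\\&-2\kappa q_1q_2\sqrt{\beta_1\beta_2}\,\langle x_1,x_2\rangle.\end{aligned}\tag{6.7}$$

As $g(*_i)=0$, we may replace $\mu_i$ by $\tilde\mu_i$ when integrating $\|g\|^2$ against (6.3). The inequality $2(2-s)\|u\|^2+2s\|v\|^2\ge s(2-s)\|u-v\|^2$, with $s=\kappa t_i$, then gives
$$4E_{P,\pi^*}\|g\|^2\ge\sum_i\big\{2(2-\kappa t_i)\sigma_i+2t_i\tau_i+t_i(2-\kappa t_i)\|x_i\|^2\big\}.\tag{6.8}$$

Choose
$$t_1=q_1(2-\beta_1)+q_2\beta_2,\qquad t_2=q_1\beta_1+q_2(2-\beta_2).$$
Clearly $t_i\ge\beta_iq_i$. We also have $2-\kappa t_1\ge\beta_1(2-\kappa q_1)$. Indeed, both sides are affine in $q_1$, and the inequality follows from (6.6) at $q_1=0$ and from $\beta_1\le1$ at $q_1=1$. The same applies to index 2. So the coefficients of $\sigma_i$ and $\tau_i$ in (6.8) are at least those in (6.7).

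The coefficients of $\|x_1\|^2$ differ by
$$2\delta(t_1-\beta_1q_1)+\kappa\big\{q_1^2\beta_1(1-\beta_1)+2q_1q_2(1-\beta_1)(2-\beta_2)+q_2^2\beta_2(2-\beta_2)\big\},$$
which is at least $\kappa\beta_2q_2^2$. Similarly, those of $\|x_2\|^2$ differ by at least $\kappa\beta_1q_1^2$. Therefore
$$4E_{P,\pi^*}\|g\|^2-\operatorname{Var}_{A,\pi}G\ge\kappa\big\|q_2\sqrt{\beta_2}\,x_1+q_1\sqrt{\beta_1}\,x_2\big\|^2\ge0.$$

*Step 4: scalar inequalities for $D>0$.* In this case we take $A=A_0$ and $G=(1+m)Y-c_0$. Define
$$d=D/\kappa,\qquad \xi_i=e_i/\kappa=a_i-d,\qquad y=(1+\delta)d,\qquad f=d/(1+d).$$
Then $\xi_i\ge0$ and $\xi_1+\xi_2+y=1$. Hence $d\le1$ and $f\le1/2$. Also $2d=y+D$ and $\varepsilon=\delta f$. Next, put
$$\theta_i=1-\tfrac12(1+m)\tilde a_i,\qquad\rho=\theta_1+\theta_2,\qquad\omega_i=\theta_i/\rho.$$
From $1=e_1+\delta a_1+a_2$, we get $(1+d)(1-\tilde a_2)=(1+D)\xi_1+\delta d$. This and the symmetric identity give
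$$2(1+d)\theta_1=y+(2+D)\xi_2,\qquad2(1+d)\theta_2=y+(2+D)\xi_1.\tag{6.9}$$
Their sum is $2(1+d)\rho=T$, where $T=2+D(1-y)\in[2,2+D]$. Consequently $1/2\le\rho\le1$ and $0<\theta_i\le\omega_i<1$.

We claim that
$$\omega_1\le a_2,\qquad(1+m)(1-\theta_2)\le1+\theta_1,\qquad1-f-\omega_1^2\ge2\omega_1\xi_1.\tag{6.10}$$
By (6.9), the first claim is equivalent to $y+Dy\xi_2\le Td$. This holds because $Td\ge2d=y+D$.

The second claim says that $m(1-\theta_2)\le\rho$. It follows from
$$2(1+d)m(1-\theta_2)\le m(2+2d-y)=m(2+D)\le2\le T.$$

For the third, (6.9) gives $\omega_2\ge\xi_1+y/T\ge\xi_1+d/(2+d)$. Thus $\xi_1\le2/(2+d)-\omega_1$, and
$$\omega_1^2+2\omega_1\xi_1\le\frac{4\omega_1}{2+d}-\omega_1^2\le\frac4{(2+d)^2}\le\frac1{1+d}=1-f.$$

*Step 5: the conditional variances for $D>0$.* Let $S_i=\operatorname{Var}_{P,\pi^{(i)}}g$ and $F_i=\operatorname{Var}_{A,\pi^{(i)}}G$. Put $\Delta=E_{P,\pi^{(1)}}g-E_{P,\pi^{(2)}}g$. With $t_1=1+x$ and $t_2=1-x$, four times the variance of $g$ under $\pi^*$ is
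$$\Phi(x)=2(1+x)S_1+2(1-x)S_2+(1-x^2)\|\Delta\|^2.$$
We show that
$$F_1+(\omega_1^2-\theta_1^2)\|\Delta\|^2\le\Phi(\theta_1).\tag{6.11}$$

Abbreviate $\theta=\theta_1$ and $\omega=\omega_1$. Define $u_i,v_i,\sigma_i,\tau_i$ as in Step 3, but with $\mu_i$ in place of $\tilde\mu_i$. Thus $g(*_1)=u_2$ and $g(*_2)=u_1$.

Under $\pi^{(1)}$, the coordinates $z_1$ and $z_2$ are independent. The law of $z_2$ is proportional to $\tilde\mu_2$. The law of $z_1$ is proportional to $(1+\delta)\mu_1+\nu_1$ plus mass $(1+\delta)fa_2$ at $*_1$, a measure of total mass $(1+m)\tilde a_1$. Applying (6.1) to each coordinate gives
$$\begin{aligned}F_1={}&2(1-\theta)\{(1+\delta)\sigma_1+\tau_1\}+2(1+m)(1-\theta_2)\sigma_2\\&+(1+\delta)a_1e_1\|u_1-v_1\|^2+(1+\delta)fe_1a_2\|v_1-u_2\|^2\\&+f\{(1+\delta)^2+\delta(1+m)^2\}a_1a_2\|u_1-u_2\|^2.\end{aligned}$$

Now apply (6.1) to (6.3). The terms of $\Phi(\theta)$ that involve $\sigma_i$ and $\tau_i$ are
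$$2\{(1+\delta-\kappa\theta)\sigma_1+(1+\theta)\tau_1+(1+\delta+\kappa\theta)\sigma_2+(1-\theta)\tau_2\}.$$
They dominate the corresponding terms of $F_1$. For $\sigma_2$, use (6.10) and $1+\theta\le1+\delta+\kappa\theta$.

It remains to compare the terms that involve the means. We have
$$\Delta=-\kappa a_1u_1+e_1v_1+\kappa a_2u_2-e_2v_2,$$
and these coefficients sum to zero by (6.2). For any coefficients with sum zero,
$$\Big\|\sum_rc_ry_r\Big\|^2=-\sum_{r<r'}c_rc_{r'}\|y_r-y_{r'}\|^2.$$
The remaining part of $\Phi(\theta)-(\omega^2-\theta^2)\|\Delta\|^2-F_1$ is therefore the sum of the following six terms.

| Squared distance | Coefficient |
|---|---|
| $\lVert u_1-v_1\rVert^2$ | $a_1e_1(2\delta\theta-\kappa\omega^2)$ |
| $\lVert u_1-u_2\rVert^2$ | $a_1a_2C_1$ |
| $\lVert v_1-u_2\rVert^2$ | $e_1a_2C_2$ |
| $\lVert u_1-v_2\rVert^2$ | $a_1e_2(1+\delta-2\theta+\kappa\omega^2)$ |
| $\lVert v_1-v_2\rVert^2$ | $e_1e_2(1-\omega^2)$ |
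| $\lVert u_2-v_2\rVert^2$ | $a_2e_2(1+\delta-2\delta\theta-\kappa\omega^2)$ |

Here
$$C_1=(1+\delta)^2(1-f)-\kappa^2\omega^2-\delta f(1+m)^2,\qquad C_2=(1+\delta)(1-f)+2\theta+\kappa\omega^2.$$
The last three coefficients are nonnegative because $0\le\theta\le\omega\le1$. For the fourth, note that $1+\delta-2\theta+\kappa\theta^2=(1-\theta)(1+\delta-\kappa\theta)$.

Using $(1+\delta)^2=\kappa^2+4\delta$, $m\le1$, $f\le1/2$ and (6.10), we find
$$C_1\ge\kappa^2(1-f-\omega^2)\ge2\kappa\omega e_1.$$
Since $2\theta\ge\omega$, we also have
$$C_2\ge\kappa(\tfrac12+\omega+\omega^2)\ge2\kappa\omega.$$
As $a_2\ge\omega$ and $a_1\le1$, the second and third coefficients are each at least $2\kappa\omega^2a_1e_1$. The first is at least $-\kappa\omega^2a_1e_1$. Inequality (6.11) now follows from
$$\|u_1-v_1\|^2\le2\|u_1-u_2\|^2+2\|v_1-u_2\|^2.$$

*Step 6: general populations for $D>0$.* The construction is symmetric in the two indices, so also $F_2+(\omega_2^2-\theta_2^2)\|\Delta\|^2\le\Phi(-\theta_2)$. Choose $x=q_1\theta_1-q_2\theta_2\in[-1,1]$. Since $\omega_1+\omega_2=1$ and $\rho\le1$,
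$$q_1\omega_1^2+q_2\omega_2^2-q_1q_2=(q_1\omega_1-q_2\omega_2)^2=x^2/\rho^2\ge x^2.$$
It follows that
$$\begin{aligned}\operatorname{Var}_{A,\pi}G&=q_1F_1+q_2F_2+q_1q_2\|\Delta\|^2\\&\le2(1+x)S_1+2(1-x)S_2+(1-q_1\omega_1^2-q_2\omega_2^2+q_1q_2)\|\Delta\|^2\\&\le\Phi(x)\le4E_{P,\pi^*}\|g\|^2.\end{aligned}$$
In every case, $A$ and $\pi^*$ were chosen without reference to $g$, and $A$ and $G$ without reference to $\pi$. This proves (4.1). □

## References

[1] Acharya, J., Bonawitz, K., Kairouz, P., Ramage, D. and Sun, Z. (2020). Context-aware local differential privacy. *Proceedings of the 37th International Conference on Machine Learning.*

[2] Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24, 265-272.

[3] Chai, J. and Nayak, T.K. (2017). A criterion for privacy protection in data collection and its attainment via randomized response procedures. U.S. Census Bureau Research Report, Statistics #2017-07. Journal version: *Electron. J. Statist.*, 12 (2018), 4264-4287.

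[4] Erlingsson, Ú., Feldman, V., Mironov, I., Raghunathan, A., Song, S., Talwar, K. and Thakurta, A. (2020). Encode, shuffle, analyze privacy revisited: Formalizations and empirical evaluation. *arXiv:2001.03618.*

[5] Evfimievski, A., Gehrke, J. and Srikant, R. (2003). Limiting privacy breaches in privacy preserving data mining. *Proceedings of PODS*, 211-222.

[6] Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.*, 39, 42-47.

[7] Feldman, V. and Talwar, K. (2021). Lossless compression of efficient private local randomizers. *arXiv:2102.12099.*

[8] Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. *Bernoulli*, 1, 59-79.

[9] Kairouz, P., Oh, S. and Viswanath, P. (2016). Extremal mechanisms for local differential privacy. *J. Mach. Learn. Res.*, 17, 1-51.

[10] Kifer, D. and Machanavajjhala, A. (2014). Pufferfish: A framework for mathematical privacy definitions. *ACM Trans. Database Systems*, 39, Article 3.

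[11] Lopuhaä-Zwakenberg, M. and Goseling, J. (2021). The privacy-utility tradeoff of robust local differential privacy. *arXiv:2101.09139.*

[12] Murakami, T. and Kawamoto, Y. (2019). Utility-optimized local differential privacy mechanisms for distribution estimation. *USENIX Security Symposium*; *arXiv:1807.11317.*

[13] Nam, S.-H., Park, H.-Y. and Lee, S.-H. (2026). Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives. *arXiv:2605.02319.*

[14] Steinberger, L. (2024). Efficiency in local differential privacy. *Ann. Statist.*, 52; *arXiv:2301.10600.*

[15] Warner, S.L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.*, 60, 63-69.

[16] Ye, M. and Barg, A. (2019). Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. *Electron. J. Statist.*, 13; *arXiv:1810.07283.*
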